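# Theoretical Limits of Combining Offline and Online Planning in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for large POMDPs usually combine an offline approximation with an online search, in the hope that the combination is far cheaper than either part used alone. We prove that in the worst case it is not. A near-optimal action in an $n$-state POMDP can be determined in four pure ways: from a stored summary of about $n^2$ bits, from one lookup in a table of size $2^{O(n)}$, from $n$ belief expansions, or from about $n^2$ simulator calls. We show that a planner which uses all four together, with each exponent of $n$ lowered by any fixed $\delta>0$, does essentially no better than guessing. This holds with two actions, two observations, a polylogarithmic horizon, and any tolerance below half the range of values. For heuristic search the bound is exponential. Even if that entire budget is spent on the upper bound at every fringe node, the search needs $2^{\Omega(k)}$ expansions at effective horizon $k$, for $k$ as large as $n^{1-\delta}$. The results use no complexity assumption, and they allow any offline computation and any representation of its output.

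## 1 Introduction

Partially Observable Markov Decision Processes (POMDPs) describe an agent that must act without seeing the state of its environment. Two obstacles make them hard to solve. Offline methods [2, 3] work over a belief space whose dimension grows with the number of states. This is the curse of dimensionality, which compression techniques [4, 5] try to reduce. Online methods search forward from the current belief, exactly or through a simulator [6, 7], and their trees grow exponentially with the horizon. This is the curse of history. Ross, Pineau and Chaib-draa [1] argued that the two families should be used together, with offline bounds supplying the guarantee and online search supplying the scalability. They proved that their algorithm, AEMS, reaches any accuracy after finitely many expansions, and later planners also guide their search with value bounds [7, 8]. This leaves open whether some combination escapes both curses.

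Known negative results do not settle the question. Papadimitriou and Tsitsiklis [9] showed, under a complexity assumption, that precomputation cannot give an exactly optimal controller with polynomial memory and running time. Results on hardness of approximation [10, 11] also rest on such assumptions. The lower bound of Kearns, Mansour and Ng [12] is unconditional, but allows no offline phase. Bounds for finite-state controllers [13] concern what the agent remembers of its history, rather than what it stores about the model. To our knowledge, no unconditional result excluded a table of subexponential size which, with a few lookups and expansions, gives a near-optimal action at every belief.

This paper answers the question negatively, in two forms. First, we consider arbitrary planners that mix compression, tabulation, search and simulation. No such mixture improves on the exponents of all four pure methods (Theorems 1 and 2). Second, we consider the search framework of [1]. There, either a single evaluation of the upper bound costs nearly as much as one of the pure methods, or the tree is exponential in the horizon, whatever heuristic guides it (Theorem 3).

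The proofs rest on a POMDP whose belief holds almost $n$ bits, whose transition matrix holds almost $n^2$ bits, and whose best action depends on all of them by a constant margin. Its dynamics run the sum-check protocol [14]. As in streaming verification [15], the verifier keeps only one secret evaluation of a polynomial. The link between private-coin verifiers and partially observed games is classical [16]. We then reduce planning to asymmetric communication, following [17], and use the hardness of the vector-matrix-vector product [18, 19]. What is new is the embedding in almost linearly many states and its consequences for planning.

## 2 Background: POMDP

We write a POMDP as $(S,A,\Omega,T,R,O,\gamma)$, with $n=|S|$ states, transition function $T$, observation function $O$ and discount $\gamma<1$. Except in Corollary 3, $A=\Omega=\{0,1\}$. Rewards are nonnegative and scaled so that every policy has expected discounted return in $[0,1]$ from every state.

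For a belief $b$, let $R(b,a)$ be the expected reward, $P(o|b,a)$ the probability of observing $o$, and $\tau(b,a,o)$ the updated belief. The optimal values satisfy
$$Q^*(b,a)=R(b,a)+\gamma\sum_o P(o|b,a)V^*(\tau(b,a,o)),\qquad V^*(b)=\max_a Q^*(b,a).$$
An action is *$\epsilon$-optimal* at $b$ if $Q^*(b,a)\ge V^*(b)-\epsilon$.

We use two standard facts. Both $R(b,a)$ and $P(o|b,a)\tau(b,a,o)$ are linear in $b$. Also, $Q^*(\cdot,a)$ is a supremum of functions $b\mapsto\alpha\cdot b$ with $\alpha\in[0,1]^n$, so $|Q^*(b,a)-Q^*(b',a)|\le\frac12\|b-b'\|_1$. Logarithms are in base 2.

## 3 Hybrid Planning in POMDPs

A *hybrid planner* knows $n$, $\gamma$ and $\epsilon$, and works in two phases that share a random seed. The offline phase sees the whole model. It produces a *summary* of $B_0$ bits and a *table* of $N\ge2$ records of $w$ bits each. The online phase receives the summary and the exact current belief. It returns an action after an adaptive sequence of the following operations.

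- A *lookup* reads one record of the table.
- An *expansion* takes the current belief, or a belief $b$ generated by an earlier expansion. It returns $R(b,a)$, $P(o|b,a)$ and $\tau(b,a,o)$ exactly, for all actions and all possible observations.
- A *simulator call* takes any state $s$ and action $a$. It returns $R(s,a)$ and a sample of the next state and observation.

Computation is free in both phases, which only strengthens a lower bound. The summary could be a compressed model or the weights of a network. A record could be an $\alpha$-vector, a belief with its value, or part of a controller. The table may also contain the model itself, so planners with an explicit model are included and are charged for the part they read.

Suppose that each decision uses at most $K$ lookups, $E$ expansions and $M$ simulator calls. For $\delta\in(0,1)$, we call the planner *$\delta$-frugal* if
$$B_0+Kw\le n^{2-\delta},\qquad K\log N\le n^{1-\delta},\qquad E\le n^{1-\delta},\qquad M\le n^{2-\delta}.\tag{1}$$
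The first quantity counts stored bits read, and the second counts address bits. Frugal planners may thus have tables with $2^{n^{1-\delta}}$ records.

The exponents in (1) come from the following theorem, which collects standard ideas, including grids [20] and spanning sets of beliefs [21].

**Theorem 1.** *Let $\epsilon\in(0,1)$ and $\eta=\epsilon(1-\gamma)^2/4$. Each of the following, used alone, suffices to return an $\epsilon$-optimal action with probability at least $2/3$ at any belief of any $n$-state POMDP:*

1. *a summary of $O(n^2\log(n/\eta))$ bits;*
2. *one lookup of a one-bit record, with $\log N=O(n\log(2/\epsilon))$;*
3. *$n$ expansions;*
4. *$O(n^2/\eta^2)$ simulator calls.*

*Proof.* Suppose two models have rewards in $[0,1]$ that differ by at most $\eta$, and laws of $(s',o)$ given $(s,a)$ that differ by at most $\eta$ in total variation. By coupling, the returns of any policy differ by at most $\sum_t\gamma^t(t+1)\eta=\epsilon/4$. It is therefore enough to know the model to this precision. Rounding the parameters gives (1). Taking $O(n/\eta^2)$ samples for each $(s,a)$ gives (4), by Hoeffding's inequality and a union bound over the $2^{2n}$ sets of outcomes of each pair.

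For (2), store an optimal action for each belief whose entries are multiples of $1/\lceil n/\epsilon\rceil$. There are $2^{O(n\log(2/\epsilon))}$ such beliefs, and every belief is within $\ell_1$ distance $\epsilon$ of one.

For (3), keep expanding any generated belief that lies outside the span of those already expanded. This stops after at most $n$ expansions. The span is then closed under the linear maps $b\mapsto P(o|b,a)\tau(b,a,o)$. These maps and the rewards are known on the span, so they determine the whole infinite tree, and hence $Q^*$ at its root. $\square$

For comparison, if the state is observed, then a summary of $n$ bits or an address of $\log n$ bits is enough.

## 4 A Lower Bound for Hybrid Planners

In this section we construct the hard POMDPs, turn a frugal planner into a short communication protocol, and show that such a protocol cannot find the best action. Throughout, $\delta$ is fixed and $n$ is large.

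### 4.1 The Hard POMDPs

Let $h$ be the least power of two with $h\ge(\log n)^{20/\delta}$. Let $q=2^\kappa$ be the least power of two with $q\ge h\log^2n$. Let $d$ be the largest integer with $q^d\le n^{1-\delta/20}$, and put $m=h^d$. Since $q=n^{o(1)}$ and $\log h/\log q\to1/(1+\delta/10)>1-\delta/10$, we have
$$n^{1-\delta/5}\le m\le n,\qquad d\kappa\le\log n.\tag{2}$$

Let $F$ be the field with $q$ elements, written as bit strings in a fixed basis. Define $\chi(c)=(-1)^{\text{first bit of }c}$, which is a nontrivial additive character. Fix $I\subset F$ with $|I|=h$.

By interpolation, we identify a vector $u\in F^m$, indexed by $I^d$, with a polynomial on $F^d$ of degree less than $h$ in each variable. In the same way, a matrix $X\in F^{m\times m}$ is a polynomial in $2d$ variables. Then
$$u^\top Xv=\sum_{x,x'\in I^d}u(x)X(x,x')v(x').$$
We use this notation also when $v$ is a polynomial of higher degree.

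Each matrix $X$ defines a POMDP $\mathcal M_X$. Its state contains a *role* $\rho\in\{1,2\}$, a point $z\in F^d$ and a value $y\in F$. It also contains a clock, a hidden failure flag, the last observation, and five work registers with values in $F$.

The agent *sends* a field element by taking $\kappa$ actions. The environment *announces* one by emitting $\kappa$ observations, during which actions are ignored. At other times the observation is 0. Algorithm 1 gives the dynamics.

---
**Algorithm 1** Dynamics of $\mathcal M_X$

1. The agent sends a claim $c_0\in F$.
2. **For** $j=1,\dots,2d$:
   - If $j=d+1$, take one *switch step*. In role 1, draw $z'\in F^d$ uniformly and replace $(z,y)$ by $(z',\,y\,X(z,z'))$. In role 2, do nothing.
   - Privately fix a challenge $r_j$. If $j>d$, it is $z_{j-d}$. If $j\le d$, it is $z_j$ in role 1 and a fresh uniform element of $F$ in role 2.
   - The agent sends the $3h$ coefficients of a univariate polynomial $p_j$ of degree less than $3h$.
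   - Raise the flag if $\sum_{\xi\in I}p_j(\xi)\ne c_{j-1}$. Set $c_j=p_j(r_j)$ and announce $r_j$.
3. The agent sends $y_1,y_2\in F$.
4. Pay reward 1 if the flag is down, $y_1y_2=c_{2d}$ and $y_\rho=y$. Then move to an absorbing state. All other rewards are 0.
---

The environment never stores $p_j$. Both $\sum_{\xi\in I}p_j(\xi)$ and $p_j(r_j)$ are linear in the coefficients, and are accumulated as these arrive. The work registers hold these two sums, the current claim, the current challenge and an input buffer.

The payment occurs at a fixed time $H=O(dh\kappa)=O(h\log n)$. There are at most $8(H+1)q^{d+6}+1\le n^{1-\delta/20+o(1)}$ states, and we add unused states to reach $n$. Only the switch step depends on $X$.

Define the belief $b_{u,v}$ as follows. The role $\rho$ and the point $z$ are independent and uniform. The value $y$ is $u(z)$ in role 1 and $v(z)$ in role 2. The other registers have fixed initial values, with the flag down. This belief does not depend on $X$. Put
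$$\Delta=\tfrac12(1-3h/q)^{2d}.$$
Since $dh/q\le1/\log n$, we have $\Delta=\frac12-o(1)$.

**Lemma 1.** *Let $u$ have degree less than $h$, and $v$ degree less than $2h$, in each variable. Starting from $b_{u,v}$, an agent that claims $c_0=u^\top Xv$ can be paid with probability 1. After any other claim, it is paid with probability at most $1-\Delta$.*

*Proof.* In either role, $r=(r_1,\dots,r_{2d})$ is uniform on $F^{2d}$, and the challenges are all that the agent observes. Write $r=(x,x')$. The final value of $y$ is $u(x)X(x,x')$ in role 1 and $v(x')$ in role 2.

It suffices to consider deterministic policies. Then $p_j$ is a function of $r_1,\dots,r_{j-1}$. The claims, the flag and $(y_1,y_2)$ are functions of $r$, and these functions are the same in both roles.

Let $g(x,x')=u(x)X(x,x')v(x')$, which has degree less than $3h$ in each variable. Define
$$g_j(\xi)=\sum_{\zeta\in I^{2d-j}}g(r_1,\dots,r_{j-1},\xi,\zeta),\qquad c_0^*=u^\top Xv,\qquad c_j^*=g_j(r_j).$$
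Then $\sum_{\xi\in I}g_j(\xi)=c^*_{j-1}$ and $c^*_{2d}=g(r)$. An agent that sends $c_0^*$, then $p_j=g_j$, and finally $y_1=u(x)X(x,x')$ and $y_2=v(x')$, is always paid.

Now let $c_0\ne c_0^*$. Call round $j$ *lucky* if $p_j\ne g_j$ but $p_j(r_j)=g_j(r_j)$. Given the earlier challenges, this has probability at most $3h/q$. So with probability at least $2\Delta$ no round is lucky.

Fix such an $r$. If the flag is raised, neither role pays. Otherwise, $c_{j-1}\ne c^*_{j-1}$ forces $p_j\ne g_j$, and hence $c_j\ne c_j^*$. By induction $c_{2d}\ne g(r)$. If both roles paid, we would have $c_{2d}=y_1y_2=g(r)$. So at most one of the two equally likely roles pays. $\square$

### 4.2 From Planners to Protocols

Consider two parties: a *belief side* that holds $(u,v)$, and a *model side* that holds $X$. They may share randomness that is independent of their inputs. A protocol has *cost* $(\ell,\ell')$ if the belief side sends at most $\ell$ bits and the model side sends at most $\ell'$ bits.

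**Lemma 2.** *The run of a $\delta$-frugal planner at $b_{u,v}$ in $\mathcal M_X$ can be simulated exactly, and one output bit announced, by a protocol with*
$$\ell=O(n^{1-\delta/2}\log n),\qquad \ell'=O(n^{2-\delta/2}\log n).$$

*Proof.* The model side runs the offline phase and sends the summary. The belief side runs the online phase, and uses two bits to indicate the type of each request. For a lookup, it sends the address and receives the record.

Call $X(x,\cdot)$, for $x\in F^d$, a *slice*. There are at most $n$ slices. Naming one takes $d\kappa\le\log n$ bits, and transmitting it takes $m\kappa\le n\log n$ bits.

Consider an expansion. If the node's history has not reached the switch step, the result does not depend on $X$. Otherwise the history contains the announced point $x=(r_1,\dots,r_d)$. Given this history, every role-1 state has $z=x$ when the switch occurs. The result is therefore determined by $(u,v)$, the history and the slice $X(x,\cdot)$, which the belief side requests.

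A simulator call depends on $X$ only at a role-1 switch state. For each $x\in F^d$, draw in advance shared independent uniform points $z'_{x,1},z'_{x,2},\dots$. Use $z'_{x,i}$ for the $i$-th such call with $z=x$. Let $\theta=\lceil n^{1-\delta/2}\rceil$. At the start, the model side sends $X(x,z'_{x,i})$ for all $x$ and all $i\le\theta$, which takes at most $n\theta\kappa$ bits. When a point $x$ is used more than $\theta$ times, the belief side requests its slice. This happens for at most $M/\theta$ points.

In total, at most $E+M/\theta\le2n^{1-\delta/2}$ slices are requested. Since $K\le K\log N$, the bounds follow from (1). $\square$

The same proof applies to the variants of $\mathcal M_X$ used below, at any belief they reach before the first round. These variants only place steps that do not involve $X$ in front of the rounds of Algorithm 1.

By (2), the protocol has $\ell+\ell'/m=O(n^{1-3\delta/10}\log n)$. Even after $O(\log n)$ repetitions, therefore,
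$$\ell+\ell'/m=o(m).\tag{3}$$

The next lemma is a version of the known lower bound for the vector-matrix-vector product [18, 19]. We include a weight $\psi$ for use in Section 5.

**Lemma 3.** *Let $X\in F^{m\times m}$ and $u,v\in F^m$ be independent and uniform. Let $\psi:I^d\to F$ be nonzero on at least half of $I^d$, and write $v\psi$ for the pointwise product. If $Y\in[-1,1]$ is determined by the transcript and shared randomness of a protocol of cost $(\ell,\ell')$, then*
$$\big|\mathbb E\big[Y\,\chi(u^\top X(v\psi))\big]\big|\le2^{\ell+\ell'/m+2-m}.$$

*Proof.* Fix the shared randomness. The inputs that produce a given transcript form a product $\mathcal Q\times\mathcal X$ of a set of pairs $(u,v)$ and a set of matrices. Let $\beta$ be the density of $\mathcal X$, and let
$$\phi(X)=\mathbb E_{u,v}\big[\mathbf 1_{\mathcal Q}(u,v)\,\chi(u^\top X(v\psi))\big].$$
Note that $m$ is divisible by 4. By Hölder's inequality, the transcript contributes at most $\beta^{1-1/m}(\mathbb E\,\phi^m)^{1/m}$ in absolute value. Expanding the power and averaging over $X$ gives
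$$\mathbb E\,\phi^m\le\Pr\Big[\sum_{i=1}^m u_i(v_i\psi)^\top=0\Big],$$
where the $u_i$ and $v_i$ are independent and uniform.

The vectors $v_i\psi$ are uniform in a subspace of dimension at least $m/2$. Given these vectors, the $m$ rows of the sum are independent and uniform in their span. If the span has dimension greater than $m/4$, the sum vanishes with probability at most $q^{-m^2/4}$. Otherwise some $m/4$ of the vectors span all the others, and this has probability at most $2^m(q^{-m/4})^{3m/4}$. Since $q\ge64$,
$$\mathbb E\,\phi^m\le q^{-m^2/4}+2^mq^{-3m^2/16}\le2^{m+1-m^2}.$$
So each transcript contributes at most $2^{2-m}\beta^{1-1/m}$.

There are at most $2^{\ell+\ell'}$ transcripts. A fixed $X$ is consistent with at most $2^\ell$ of them, so $\sum\beta\le2^\ell$. Hölder's inequality now gives
$$\sum\beta^{1-1/m}\le(2^\ell)^{1-1/m}(2^{\ell+\ell'})^{1/m}=2^{\ell+\ell'/m}.\qquad\square$$

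### 4.3 Optimality of the Pure Methods

**Theorem 2.** *Fix $\delta\in(0,1)$ and $\epsilon<1/2$. Let $n$ be large and let $\gamma\ge1-(\log n)^{-22/\delta}$. For uniform $X,u,v$, every $\delta$-frugal planner returns an $\epsilon$-optimal action at $b_{u,v}$ in $\mathcal M_X$ with probability at most*
$$\tfrac12+2^{-n^{1-\delta}}.$$

*Proof.* We have $H(1-\gamma)=o(1)$, so $\gamma^H=1-o(1)$. The first action is the first bit of the claim. By Lemma 1, this action has value $\gamma^H$ if it equals the first bit of $u^\top Xv$. Otherwise it loses at least $\gamma^H\Delta>\epsilon$.

Let $a$ be the returned action and let $Y=(-1)^a$. The success probability is $\frac12+\frac12\mathbb E[Y\chi(u^\top Xv)]$. By Lemma 2, Equation (3) and Lemma 3 with $\psi=1$, the expectation is at most $2^{-m/2}\le2^{-n^{1-\delta}}$. $\square$

At a polylogarithmic horizon, Theorem 1 shows that none of the four exponents in (1) can be raised past its pure value. Theorem 2 also gives an exchange rate. Consider a planner that uses only expansions and lookups of records of $n\,\mathrm{polylog}(n)$ bits, the size of an $\alpha$-vector. If it succeeds with probability $2/3$ at all polylogarithmic horizons, then
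$$(K+E)\log N\ge n^{1-o(1)}.$$
Online work can thus fall only in proportion to the *logarithm* of the offline table.

The following corollaries treat a fixed discount, beliefs that the agent actually meets, and information kept between steps.

**Corollary 1.** *For every fixed $\gamma\in(0,1)$, the conclusion of Theorem 2 holds for a family of $n$-state POMDPs with $\epsilon=n^{-C}$, where $C$ depends only on $\gamma$ and $\delta$.*

*Proof.* Take $h$ to be a constant power of two with $\log h/\log(8h)>1-\delta/10$, and take $q=8h$. Equation (2) and the three lemmas still hold. Now $H=O(\log n)$, so a wrong action loses at least $\frac12\gamma^H(5/8)^{2d}>n^{-C}$. $\square$

**Corollary 2.** *The POMDPs of Theorem 2 can be given a fixed initial belief with the following property. Whatever the agent does, it almost surely reaches a belief $b_{u,v}$, and a $\delta$-frugal planner run at that belief errs with probability at least $\frac12-o(1)$.*

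*Proof.* Start with $\rho$ and $z$ uniform and $y=0$, and repeat the following cycle before Algorithm 1, ignoring actions. The environment announces a uniform $\sigma\in\{1,2\}$, a uniform $c\in F$, and uniform exponents $e_1,\dots,e_d\in\{0,\dots,h-1\}$, one at a time. It accumulates $cz^e=c\prod_jz_j^{e_j}$ in a work register, and adds this to $y$ if $\rho=\sigma$. It then announces whether to stop, which it does with probability $m^{-2}$. A cycle needs only $O(\log n)$ extra clock values.

The observations are independent of $(\rho,z)$. On stopping, the belief is therefore $b_{u,v}$, where $u$ and $v$ are the sums of the terms announced with $\sigma=1$ and $\sigma=2$. By the coupon collector bound, all $2m$ pairs $(\sigma,e)$ have occurred with probability $1-o(1)$. Given this event, $(u,v)$ is uniform, and the proof of Theorem 2 applies. $\square$

**Corollary 3.** *Take $\gamma$ as in Theorem 2, and allow any finite observation set. Consider a planner that is $\delta$-frugal at each step and keeps everything it learns. There is an $n$-state POMDP with an initial belief from which the optimal return is $1-o(1)$, but the planner's expected return is at most $\frac34+o(1)$.*

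*Proof.* Start with $(\rho,z,y)$ uniform, and add one step before Algorithm 1. In role 1, this step emits a uniform pair $(u,v)$ subject to $u(z)=y$. In role 2 the constraint is $v(z)=y$. Each constraint admits $q^{2m-1}$ pairs, so $(u,v)$ is uniform and the posterior is $b_{u,v}$.

The planner's first two steps together form a protocol of twice the cost in Lemma 2. For uniform $X$, its claim is therefore false with probability at least $\frac12-o(1)$. By Lemma 1, its expected return averaged over $X$ is at most $\frac34+o(1)$, so the same holds for some $X$. $\square$

## 5 Heuristic Search

The bound on expansions in Theorem 2 is only polynomial, because an unrestricted planner can learn the relevant part of the model from $n$ expansions. Heuristic search does not use its tree in this way, and for it we obtain an exponential bound.

In the framework of [1], the offline phase supplies functions $L\le V^*\le U$. In a search tree $\mathcal T$, a fringe node has $U_{\mathcal T}(b)=U(b)$, and an expanded node has
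$$U_{\mathcal T}(b)=\max_a\Big[R(b,a)+\gamma\sum_oP(o|b,a)\,U_{\mathcal T}(\tau(b,a,o))\Big].\tag{4}$$
The bound $L_{\mathcal T}$ is defined in the same way. The guarantee at the root $b_0$ is the gap $U_{\mathcal T}(b_0)-L_{\mathcal T}(b_0)$.

Consider a rule that assigns an upper bound $U$ to each POMDP. We call it *$\delta$-frugal* if some $\delta$-frugal planner, returning a number instead of an action, estimates $U(b)$ within $0.05$ with probability at least $2/3$, for every model and belief. The budget (1) now applies to *each evaluation separately*.

For example, let $U(b)=\max_{\alpha\in\Gamma}\alpha\cdot b$, where $\Gamma\subset[0,1]^n$ and $\log|\Gamma|\le n^{1-\delta}/\log^2n$. By Hoeffding's inequality, $O(n^{1-\delta}/\log^2n)$ states sampled from $b$ estimate every $\alpha\cdot b$ at once. One lookup, addressed by this sample, returns the rounded maximum. So this bound is frugal. The case $|\Gamma|=|A|$ includes the fast informed bound [22] used in [1]. Any bound computed from a stored summary of $n^{2-\delta}$ bits is also frugal.

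**Theorem 3.** *Fix $\delta\in(0,1)$ and let $n$ be large. Let $k$ be an integer with $(\log n)^{22/\delta}\le k\le n^{1-\delta}$, and let $\gamma=1-1/k$. For every $\delta$-frugal upper bound there is an $n$-state POMDP and a belief $b_0$ such that every tree with fewer than $2^{\delta k/200}$ expansions has*
$$U_{\mathcal T}(b_0)-L_{\mathcal T}(b_0)>\tfrac13 .$$
*This holds even if $L=V^*$, and even if equal beliefs are merged.*

*Proof.* We let the agent modify $u$, and make high returns possible only under a very rare condition. A frugal bound cannot exclude this condition, so it must stay high at almost every node.

*The POMDP.* Let $h'$ be a power of two between $h/(4\log n)$ and $h/(2\log n)$. Put $J=\{0,\dots,h'-1\}^d$ and $t=|J|$. Since $\log h'/\log q\to(20-\delta)/(20+2\delta)>1-3\delta/20$, we have $t\ge n^{1-\delta/5}\ge k$. Also $t\le m/(2\log n)$, so $t\kappa=o(m)$.

We put two phases in front of Algorithm 1.

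- In the *steering* phase, all observations are 0. At the start of each cycle, one action chooses whether to continue or to proceed to the next phase. If the agent continues, it sends $e\in\{0,\dots,h-1\}^d$ in $\log m$ steps, and role 1 adds $z^e$ to $y$. Cycles are not counted in the state.
- When the agent proceeds, the environment announces a uniform $e\in J$, and role 2 multiplies $y$ by $z^e$. Algorithm 1 then runs with the claim $c_0=0$ imposed.

Exponents are processed one at a time, so these phases need only $O(\log n)$ extra clock values. Let $b_0$ be $b_{u,v}$ placed at the start of steering, with $X,u,v$ uniform.

For an action string $s$ that has not yet proceeded, let $b_s$ be the belief it reaches. Let $u_s$ be the polynomial held by role 1 once any unfinished cycle is completed with zeros. Thus $u_s$ is $u$ plus a polynomial that depends only on $s$, and $(u_s,v)$ is uniform. Define
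$$f_s=\big(u_s^\top X(vz^e)\big)_{e\in J}\in F^t.$$
If $f_s=0$, the agent can finish its cycle, proceed, and be paid with certainty by Lemma 1. This takes $o(k)$ steps, so
$$f_s=0\quad\Longrightarrow\quad U(b_s)\ge V^*(b_s)\ge0.95.\tag{5}$$

*Short protocols learn almost nothing about $f_s$.* For nonzero $\lambda\in F^t$, we have $\lambda\cdot f_s=u_s^\top X(v\psi_\lambda)$, where $\psi_\lambda=\sum_e\lambda_ez^e$. This is a nonzero polynomial of total degree at most $dh'\le h/2$. By the Schwartz–Zippel lemma it vanishes on at most half of $I^d$, so Lemma 3 applies to it.

Let $G$ be any event decided by a protocol satisfying (3). For $f\in F^t$ we have $\mathbf 1[f_s=f]=q^{-t}\sum_\lambda\chi(\lambda\cdot(f_s-f))$. Separating the term $\lambda=0$ gives
$$\big|\,q^t\Pr[G,\ f_s=f]-\Pr[G]\,\big|\le q^t2^{-m/2}\le n^{-2}.\tag{6}$$
Taking $G$ to be the sure event shows that $\Pr[f_s=f]\le2q^{-t}$ for every $f$.

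*The true value is low.* By the last bound, $f_s$ has at least $3t/\kappa$ zero entries with probability at most $2\cdot2^tq^{-3t/\kappa}=2^{1-2t}$. There are fewer than $2^k\le2^t$ strings of length less than $k$. So with probability $1-o(1)$, none of them has that many zero entries.

A deterministic policy steers along a fixed string. If it does not proceed within $k$ steps, its return is at most $\gamma^k<\frac12$. Otherwise the imposed claim is true with probability at most $3/\kappa$, and by Lemma 1 its return is at most $3/\kappa+1-\Delta$. Hence, with probability $1-o(1)$,
$$V^*(b_0)\le\tfrac12+o(1).\tag{7}$$

*The upper bound is high.* Fix $s$, and run the evaluator of $U(b_s)$ independently $O(\log n)$ times, each time with its own seed and offline phase. Let $G$ be the event that most estimates are below $0.9$. By Lemma 2, $G$ is decided by a protocol satisfying (3).

With enough repetitions, (5) gives $\Pr[G\mid f_s=0]\le n^{-2}$. Also, $G$ has probability at least $1-n^{-2}$ whenever $U(b_s)<0.85$. Equation (6) with $f=0$ gives $\Pr[G]\le3n^{-2}$, and therefore
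$$\Pr[U(b_s)<0.85]\le4n^{-2}.\tag{8}$$

*Counting nodes.* Let $j=\lfloor k/(100(1+\log m))\rfloor$. Consider the $\binom mj$ strings that add $j$ distinct monomials in a fixed increasing order. They have length at most $k/100$, and they end in distinct beliefs.

Call such a string *open* if $U\ge0.85$ at all of its prefixes, including the empty string and itself. There are at most $n$ prefixes. By (8) and Markov's inequality, with probability $1-o(1)$ at least half of the strings are open. Fix $X,u,v$ for which both this and (7) hold. Since $m/j\ge n^{4\delta/5}$, the number of open strings is at least
$$\tfrac12(m/j)^j\ge2^{(1-o(1))\delta k/125}\ge2^{\delta k/200}.$$

With fewer expansions than this, some open string ends at an unexpanded belief. Its first unexpanded prefix is a fringe node. Applying (4) along the path to that node gives
$$U_{\mathcal T}(b_0)\ge0.85\,\gamma^{k/100}\ge0.84.$$
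The same path argument applies when equal beliefs are merged. Finally, $L_{\mathcal T}(b_0)\le V^*(b_0)$, so by (7) the gap exceeds $\frac13$. $\square$

Theorem 3 concerns every tree, so it covers AEMS1, AEMS2, any other rule for choosing fringe nodes, and any reuse of nodes from earlier steps, provided the reused nodes are counted. Its order is optimal: with the trivial bounds $L=0$ and $U=1$, complete lookahead to depth $2k$ reduces the gap below $\frac13$ using $2^{O(k)}$ expansions. At $k=n^{1-\delta}$ the tree needs $2^{\Omega(n^{1-\delta})}$ nodes, while a grid of $2^{O(n)}$ stored values would make the search unnecessary.

## 6 Conclusion

We examined whether offline and online techniques can be combined to avoid the worst-case cost of both. For general planners, no mixture of summaries, tables, expansions and simulator calls improves on the exponents of all the pure methods. For heuristic search, no frugal upper bound removes the exponential dependence on the horizon. The gains that hybrid planners show in practice, including those reported in [1], are consistent with this, but a proof that they scale must use structure in the particular problem.

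Our bounds count accesses rather than running time. They say nothing about a procedure that reads the whole model each time it is called, where the remaining obstacle is computational. Two questions also stay open. We do not know whether $K\log N=n^{1+o(1)}$ suffices for all POMDPs, with records the size of an $\alpha$-vector, when $K$ is an intermediate power of $n$. We also do not know whether Theorem 2 holds with binary observations for planners that maintain a large auxiliary memory over a long history.
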